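# Least Squares Finds the Poles of a Linear System under Arbitrary Noise: A Moment-Free Analysis from a Single Trajectory

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a non-asymptotic error bound for least-squares identification of a linear system from one trajectory that holds for every i.i.d. noise distribution. No moment, symmetry, density or mixing condition is imposed. For a $d$-dimensional system with spectral radius at most one, the error in the coordinates that whiten the observed states exceeds $\epsilon\le1$ with probability at most $Cd^4/(T\epsilon^2)$, where $T$ is the number of samples and $C$ is universal. The dependence on $T$ and $\epsilon$ is optimal. It follows that least squares recovers the poles even when the matrix estimate does not converge. Among all system matrices, the poles are recovered under every noise distribution exactly when the eigenvalues outside the closed unit disc are simple. For every nonconstant noise, the matrix itself is recovered at the rate $T^{-1/2}\log^3T$ for Lebesgue-almost every system. Finally, for stable autoregressive models with Gaussian exogenous inputs, the coefficient estimates are consistent if and only if the noise tail is $o(1/s)$.

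## 1 Introduction

Model-based control starts from a fitted model, usually obtained by ordinary least squares (OLS) from a single trajectory. Under sub-Gaussian noise, the finite-sample behavior of OLS is well understood, including for systems that do not mix (Simchowitz et al., 2018; Sarkar and Rakhlin, 2019). Much less is known when the disturbances are dominated by rare large shocks.

Yang and Shin (2026) analyzed exponentially stable systems whose noise has a finite moment of order $p>2$. They obtained the rate $T^{-1/2+1/p}$, up to logarithms. They asked whether the factor $T^{1/p}$ is real, whether marginally stable systems can be treated, what happens for $p\le2$, and what lower bounds hold. In their simulations, OLS converged at about the rate $T^{-1/2}$ whenever the variance was finite, and did not converge under Cauchy noise.

These observations suggest that OLS stops working below some moment threshold. We show that much of it keeps working, by answering a broader question: *What does least squares learn about a linear system when nothing is assumed about the noise distribution?*

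**Contributions.** Our main result, Theorem 1, says that OLS converges at the rate $T^{-1/2}$ under every i.i.d. noise law, once the error is measured in the coordinates that whiten the observed states. For non-explosive systems the bound depends only on the dimensions. It contains no logarithm, stability margin, Gramian or eigenvector condition number. There are four consequences.

1. The change of coordinates is a similarity, so OLS recovers the poles. This extends to explosive systems whose explosive eigenvalues are simple, and fails for every other matrix (Theorem 2).
2. In the usual norm, the noise enters only through the condition number of its sample covariance. Finite variance gives the rate $T^{-1/2}$, also under marginal stability, and a tail index $p\in(1,2)$ gives $T^{1/p-1}$ (Theorem 3).
3. However heavy the tails are, the matrices for which OLS is inconsistent form a Lebesgue null set (Theorem 4).
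4. Autoregressive models with exogenous inputs (ARX) can lie in this null set. We find their exact consistency threshold, which Cauchy noise just misses (Theorem 5).

Proposition 1 gives a lower bound that matches Theorem 1 in sample size and confidence.

**Related Work.** The closest earlier result known to us is due to Yohai and Maronna (1977). They proved that the Yule–Walker form of least squares is $\sqrt T$-consistent for stationary scalar autoregressions with symmetric noise and a finite logarithmic moment. The vector case is different, because the matrix estimate can be inconsistent.

Limit laws under infinite variance are available for regularly varying tails, in the stationary case (Davis and Resnick, 1986) and at a unit root (Chan and Tran, 1989; Caner, 1997). With more than two moments, Lai and Wei (1983) proved consistency for scalar autoregressions with arbitrary roots. Holberg and Ditlevsen (2023) developed uniform asymptotics near unit roots for vector models. Explosive eigenvalues of geometric multiplicity greater than one are known to make OLS inconsistent (Nielsen, 2008; Phillips and Magdalinos, 2013). Theorem 2 shows that under arbitrary noise the algebraic multiplicity is what matters.

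Bakshi et al. (2023), Kanakeri and Mitra (2025), and Kim and Lavaei (2026) obtain robustness by changing the estimator. Zhou and Tu (2026) sharpen the light-tailed bounds for OLS. The most relevant single-trajectory results for least squares compare as follows.

- Yohai and Maronna (1977): scalar; stable; symmetric noise with a logarithmic moment; asymptotic; $T^{-1/2}$.
- Simchowitz et al. (2018): vector; non-explosive; Gaussian noise; $\widetilde O(T^{-1/2})$.
- Faradonbeh et al. (2018): vector; no unit roots; sub-Weibull noise; $\widetilde O(T^{-1/2})$.
- Yang and Shin (2026): vector; exponentially stable; $p>2$ moments; $\widetilde O(T^{-1/2+1/p})$.
- **This work**: vector; non-explosive, or with simple explosive eigenvalues; arbitrary i.i.d. noise; $O(T^{-1/2})$ in whitened coordinates.

Under their stronger assumptions, the earlier finite-sample bounds can have better dependence on dimension and confidence than ours.

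Our proof borrows several ideas. Conditioning on the unordered sample to control serial correlations goes back to Wald and Wolfowitz (1943). Simchowitz et al. (2019) used prefiltering to handle marginal stability; our filter appears only in the analysis and is chosen to be a contraction. We also use the Takenaka–Malmquist basis (see Ninness and Gustafsson, 1997), a Bernstein inequality of the type studied by Dyakonov (2002), and a lemma of Spijker (1991).

**Organization.** Section 2 sets up the problem, and Section 3 states the lemma behind all the upper bounds. Section 4 gives the main results, Section 5 treats ARX models, and Section 6 concludes. The proofs are in Appendices A–F.

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\rho(\cdot)$ for the spectral radius, and $\operatorname{cond}(\cdot)$ for the condition number. For scalar sequences, $\langle x,y\rangle_T=\sum_{t=0}^{T-1}x_t\bar y_t$ and $\|x\|_T^2=\langle x,x\rangle_T$. The symbols $O_P$ and $o_P$ refer to $T\to\infty$ with the system and the noise law fixed. Positive constants $c,C$ may change from line to line.

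## 2 Problem Formulation

We observe $z_0,\dots,z_T\in\mathbb R^d$ generated by

$$z_t=\Theta z_{t-1}+\Psi\xi_t,\qquad t=1,\dots,T,\tag{1}$$

where $\Theta\in\mathbb R^{d\times d}$ and $\Psi\in\mathbb R^{d\times r}$ are unknown and $1\le r\le d$. The noise need not have a mean, so we fit an intercept:

$$(\widehat\Theta,\widehat c)\in\arg\min_{\Theta',c}\sum_{t=1}^T\|z_t-\Theta'z_{t-1}-c\|^2.\tag{2}$$

Let $\bar z$ be the average of $z_0,\dots,z_{T-1}$ and $\bar\xi$ the average of $\xi_1,\dots,\xi_T$. Define

$$\Gamma=\sum_{t=0}^{T-1}(z_t-\bar z)(z_t-\bar z)^\top,\qquad \widehat\Sigma=\frac1T\sum_{t=1}^T(\xi_t-\bar\xi)(\xi_t-\bar\xi)^\top,\qquad S=T\,\Psi\widehat\Sigma\Psi^\top .$$

The estimate $\widehat\Theta$ is unique exactly when $\Gamma\succ0$. The poles of the system are the eigenvalues of $\Theta$.

**Generality of the Formulation.** The restriction $r\le d$ costs nothing, since $\Psi\xi_t$ lies in $\mathbb R^d$. Higher-order autoregressions and ARX models with i.i.d. inputs take the form (1) after stacking lags. The estimator without an intercept, which Yang and Shin study, is covered in Theorem 3.

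## 3 Unifying Lemma for Error Bounds

Our only standing assumption on the noise is the following.

**Assumption 1.** The vectors $\xi_1,\xi_2,\dots$ are i.i.d. and independent of $z_0$.

The error of OLS is determined by the relative position of two spaces of scalar sequences. One is spanned by the regressors and the other by the centered noise:

$$\mathcal X=\{(v^\top z_t+c)_{t=0}^{T}:v\in\mathbb R^d,\ c\in\mathbb R\},\qquad \mathcal E=\{(a^\top(\xi_{t+1}-\bar\xi))_{t=0}^{T-1}:a\in\mathbb R^r\}.$$

Let $n\le d$ be the degree of the minimal polynomial of $\Theta$, and let $\lambda_1,\dots,\lambda_n$ be its roots. Its Mahler measure is

$$\mathcal M=\prod_{i=1}^n\max(1,|\lambda_i|).$$

Thus $\mathcal M=1$ exactly when $\rho(\Theta)\le1$.

**Lemma 1.** *Suppose that Assumption 1 holds. Let $\Theta$ be any matrix and let $0<\theta\le1/8$. With probability at least $1-25000\,drn^2/(T\theta)$, the following hold for all $x\in\mathcal X$ and $e\in\mathcal E$:*

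$$\|e+x\|_T^2\ge(1-3\theta)\,\mathcal M^{-2}\|e\|_T^2,\tag{3a}$$

$$|x_T|\le\big(\sqrt{\mathcal M^2-1}+3\mathcal M\sqrt\theta\big)\|x\|_T,\tag{3b}$$

$$S\preceq3\mathcal M^2\,\Gamma.\tag{3c}$$

When $\mathcal M=1$, inequality (3a) says that the regressors explain at most a fraction $3\theta$ of the energy of any noise direction. Inequality (3b) says that the last state is small compared with the trajectory before it. Both statements are invariant under linear changes of coordinates, so no scale for the noise is needed.

The proof is in Appendix A and has two steps. First, we condition on the unordered noise values and whiten them by their own sample covariance. What remains is a random ordering of vectors with known first and second moments. A stable filter applied to this sequence has nearly the output energy that it would have under white noise, whatever the original tails were.

Second, we remove the need for stability. We apply a causal scalar filter of gain at most one whose zeros cancel the poles of the system. It cannot increase $\|e+x\|_T$, so a lower bound for the filtered sequence suffices. Its leading coefficient is close to $1/\mathcal M$, which is the only loss in (3a).

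## 4 Sample Complexity Bounds for Arbitrary Noise Distributions

**Assumption 2.** Every eigenvalue of $\Theta$ of modulus greater than one is a simple root of the characteristic polynomial.

This allows every non-explosive matrix, including those with Jordan blocks of any size on the unit circle. It also holds for almost every matrix in $\mathbb R^{d\times d}$.

**Main Result.**

**Theorem 1 (Distribution-Free Error Bound).** *Suppose that Assumptions 1 and 2 hold, and let $0<\epsilon\le1/2$. With probability at least $1-K/(T\epsilon^2)$, every solution of (2) satisfies*

$$(\widehat\Theta-\Theta)\,\Gamma\,(\widehat\Theta-\Theta)^\top\preceq\epsilon^2S,\tag{4a}$$

$$S+\Theta\Gamma\Theta^\top\preceq\kappa\,\Gamma.\tag{4b}$$

*The constants can be chosen as follows.*

*(a) If $\rho(\Theta)\le1$, then $K=C_0\,drn^2$ with $C_0=225000$, and $\kappa=1+3\epsilon$.*

*(b) In general, $K$ and $\kappa\ge1$ depend only on $d$ and the eigenvalues of modulus greater than one.*

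*In particular, if $\widehat\Theta$ is unique, then on this event*

$$\|\Gamma^{-1/2}(\widehat\Theta-\Theta)\Gamma^{1/2}\|\le\epsilon\sqrt\kappa,\qquad\|\Gamma^{-1/2}\Theta\Gamma^{1/2}\|\le\sqrt\kappa.\tag{5}$$

The proof is in Appendix B. The constants do not depend on the noise law, on $\Psi$ or on $z_0$. We have not optimized them.

**Remark 1.** The residual sum of squares $\widehat S$ equals $S$ minus the left side of (4a). Hence (4a) implies

$$(\widehat\Theta-\Theta)\Gamma(\widehat\Theta-\Theta)^\top\preceq\frac{\epsilon^2}{1-\epsilon^2}\,\widehat S.$$

This confidence ellipsoid is computable from the data. Its coverage is at least $1-C_0d^4/(T\epsilon^2)$ for every non-explosive system and every noise law.

The next result, proved in Appendix E, shows that the form of the failure probability cannot be improved. For $\Theta=0$ and $r=d$ we have $drn^2=d^2$, so in that case the dimension factor matches as well.

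**Proposition 1 (Lower Bound).** *Let $\Theta=0$, $\Psi=I_d$, $z_0=0$, $\epsilon\le1/40$ and $T\ge d^2/\epsilon^2$. There is an i.i.d. noise law under which (4a) fails with probability at least $d^2/(12800\,T\epsilon^2)$. For $d=1$, the same lower bound holds for the probability that $|\widehat\Theta-\Theta|>\epsilon$.*

**Recovery of the Poles.** The matrices in (5) are obtained by a common similarity. The bound therefore transfers to the eigenvalues, however ill-conditioned $\Gamma$ is.

**Theorem 2 (Characterization of Pole Recovery).**

*(a) Suppose that Assumptions 1 and 2 hold. There is a constant $C$, depending only on $d$ and the eigenvalues of $\Theta$, with the following property. Let $\delta\in(0,1)$ and $T\ge C/\delta$. With probability at least $1-\delta$, if $\widehat\Theta$ is unique, its eigenvalues $\widehat\lambda$ can be paired with the eigenvalues $\lambda$ of $\Theta$, counting multiplicity, so that*

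$$|\widehat\lambda-\lambda|\le C\,(T\delta)^{-1/(2k_\lambda)}.$$

*Here $k_\lambda$ is the size of the largest Jordan block at $\lambda$. If $\rho(\Theta)\le1$, each simple eigenvalue on the unit circle satisfies $|\widehat\lambda-\lambda|\le C/(T\delta)$.*

*(b) Suppose that Assumption 2 fails, and let $\Psi=I_d$ and $z_0=0$. There is an i.i.d. noise law with a density such that, with probability tending to one, $\widehat\Theta$ is unique and its multiset of eigenvalues stays at a positive distance from that of $\Theta$.*

The proof is in Appendix C. For diagonalizable systems, part (a) gives the rate $T^{-1/2}$ uniformly over all noise laws. The classical rate $1/T$ at a simple unit root also needs no distributional assumption.

**Recovery of the Matrix.** To return to the original coordinates, we use the excitation conditions of Yang and Shin.

**Assumption 3.** For some $\sigma,\beta>0$ and some integer $t_c\ge1$, we have $\|\Psi\|\le\sigma$ and $\sum_{j<t_c}\Theta^j\Psi\Psi^\top(\Theta^j)^\top\succeq\beta^2I$.

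**Theorem 3 (Error in the Spectral Norm).** *Suppose that Assumptions 1–3 hold.*

*(a) Let $\rho(\Theta)\le1$, $K=C_0drn^2$ and $T\ge9t_c^2K/\delta$. With probability at least $1-\delta$, if $\widehat\Sigma\succ0$, then $\widehat\Theta$ is unique and*

$$\|\widehat\Theta-\Theta\|\le\frac{2\sigma}{\beta}\sqrt{\frac{K\operatorname{cond}(\widehat\Sigma)}{T\delta}}.$$

*The estimator without an intercept satisfies the same bound with the additional term $2\sigma\|\bar\xi\|/(\beta\lambda_{\min}(\widehat\Sigma)^{1/2})$.*

*(b) Suppose that the noise law is not concentrated on an affine hyperplane. Then $\widehat\Theta$ is unique with probability tending to one, and*

$$\|\widehat\Theta-\Theta\|=\begin{cases}O_P(T^{-1/2})&\text{if }\mathbb E\|\xi_1\|^2<\infty,\\ O_P(T^{1/p-1})&\text{if }\mathbb P(\|\xi_1\|>s)=O(s^{-p}),\ 0<p<2,\\ o_P(1)&\text{if }\mathbb P(\|\xi_1\|>s)=o(1/s).\end{cases}$$

For zero-mean noise with identity covariance, $\widehat\Sigma\to I$ and $\bar\xi=O_P(T^{-1/2})$. Part (a) therefore removes both $T^{1/p}$ and the logarithms from the rate of Yang and Shin. It also covers $p=2$ and marginal stability.

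For heavier tails, OLS can fail when the largest shocks remain in a proper invariant subspace of $\Theta$. A typical matrix spreads them over the whole state space.

**Theorem 4 (Almost Every System Is Identified).** *Fix $\Psi$ and a noise law such that Assumption 1 holds and $\Psi\xi_1$ is not almost surely constant. For Lebesgue-almost every $\Theta\in\mathbb R^{d\times d}$, the estimate is unique with probability tending to one, and*

$$\|\widehat\Theta-\Theta\|=O_P(T^{-1/2}\log^3T).$$

Theorems 3 and 4 are proved in Appendix D. Theorem 4 has no stability or moment condition, and it allows a single scalar noise source.

## 5 Special Case: ARX Model

Consider

$$y_t=\sum_{i=1}^q(A_iy_{t-i}+B_iu_{t-i})+w_t,\qquad t\ge1,\tag{6}$$

with $y_t\in\mathbb R^{d_y}$ and $u_t\in\mathbb R^{d_u}$. We set $y_t=0$ for $t\le0$ and $u_t=0$ for $t<0$. Let $\widehat A_i,\widehat B_i$ be the least-squares estimates with an intercept. Let $\boldsymbol A$ and $\widehat{\boldsymbol A}$ be the block companion matrices of $(A_i)$ and $(\widehat A_i)$.

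**Assumption 4.** The inputs $u_0,u_1,\dots$ are i.i.d. standard Gaussian. The disturbances $w_t$ are i.i.d., independent of the inputs, and not concentrated on an affine hyperplane. Moreover, $\rho(\boldsymbol A)\le1$.

The disturbances never reach the input coordinates of the stacked state. An ARX model therefore has exactly the kind of invariant subspace that a typical matrix lacks. Put

$$S_w=\sum_{t=1}^T(w_t-\bar w)(w_t-\bar w)^\top,\qquad V=(\operatorname{tr}S_w)^{1/2},\qquad\Delta=\sum_{i=1}^q\big(\|\widehat A_i-A_i\|+\|\widehat B_i-B_i\|\big).$$

**Theorem 5.** *Under Assumption 4, the estimates are unique with probability tending to one, and the following hold.*

*(a) The coefficients of the characteristic polynomials of $\widehat{\boldsymbol A}$ and $\boldsymbol A$ differ by $O_P(T^{-1/2})$.*

*(b) $\|\widehat A_i-A_i\|=O_P\big((\operatorname{cond}(S_w)/T)^{1/2}\big)$ for each $i$.*

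*(c) $\Delta=O_P(V/T)$. If $\rho(\boldsymbol A)<1$, then also $\min(1,V/T)=O_P(\Delta)$. In that case, $\Delta\to0$ in probability if and only if $s\,\mathbb P(\|w_1\|>s)\to0$ as $s\to\infty$.*

The proof is in Appendix F. For Pareto tails of index $p\in(1,2)$, the quantity $V$ has order $T^{1/p}$. The rate $T^{1/p-1}$ in Theorem 3 is therefore exact.

**Remark 2.** Suppose that $w_t$ has independent Cauchy coordinates and the plant is stable. By (c), the total error does not tend to zero, in agreement with the experiment of Yang and Shin. However, each diagonal entry of $S_w/T^2$ converges in law to a positive stable variable, so Lemma 2(c) below gives $\operatorname{cond}(S_w)=O_P(1)$. By (b), every $\widehat A_i$ still converges at the rate $T^{-1/2}$ or faster. Only the input coefficients fail.

## 6 Conclusion

Least squares needs no moments to learn the poles of a linear system, and it needs none to learn almost every system matrix. Heavy tails act through the change of coordinates in (5), which can become ill-conditioned when some states are shielded from the largest shocks. The only obstruction to recovering the poles is a repeated explosive eigenvalue.

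Several questions remain. The worst-case dimension factor in Theorem 1(a) lies between $d^2$ and $d^4$. We do not know whether a logarithmic factor is necessary in Theorem 4. The proofs also rely on the exchangeability of the noise and on a fixed system matrix, so they do not cover data collected while a controller is being updated.

## A Proof of Lemma 1

Put $L=12n^2/\theta$. We may assume $T\ge L$, since otherwise the stated probability is negative. In particular, $T\ge4$.

### A.1 Reduction to a random ordering

Reordering the noise by an independent uniform permutation does not change its joint law with $z_0$. We may therefore condition on $z_0$ and on the noise values, leaving only their order random. Then $\bar\xi$, $\widehat\Sigma$ and $S$ are constants.

Write $T\widehat\Sigma=B_0B_0^\top$, where $B_0$ has full column rank $r'\le r$. Define $\eta_t\in\mathbb R^{r'}$ by $\xi_{t+1}-\bar\xi=B_0\eta_t$ for $0\le t<T$. If $r'=0$, all terms involving $\eta$ are absent. The sequence $(\eta_t)$ is a uniformly random ordering of fixed vectors, and

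$$\sum_t\eta_t=0,\qquad\sum_t\eta_t\eta_t^\top=I,\qquad\|\eta_t\|\le1.\tag{7}$$

The elements of $\mathcal E$ are the sequences $a^\top\eta$, and $\|a^\top\eta\|_T=\|a\|$. With $B=\Psi B_0$ and $\mu=\Psi\bar\xi$,

$$z_{t+1}=\Theta z_t+\mu+B\eta_t,\qquad BB^\top=S.\tag{8}$$

Set $\eta_t=0$ for $t\ge T$, and extend $z$ by (8).

**Lemma 2.** *Let $T\ge4$, and let the vectors $c_s$ and matrices $A_{st}$ be deterministic.*

*(a) $\mathbb E\big(\sum_sc_s^\top\eta_s\big)^2\le\frac1{T-1}\sum_s\|c_s\|^2$.*

*(b) $\mathbb E\big(\sum_{s\ne t}\eta_s^\top A_{st}\eta_t\big)^2\le\frac1{T(T-1)}\sum_{s\ne t}\big(16\|A_{st}\|_F^2+(\operatorname{tr}A_{st})^2\big)$.*

*(c) Suppose that $\xi_1$ consists of independent blocks. With unconditional probability tending to one, $\widehat\Sigma$ dominates half of its block-diagonal part.*

*Proof.* Let $D=T(T-1)$. By (7), $\mathbb E\eta_s\eta_s^\top=I/T$ and $\mathbb E\eta_s\eta_t^\top=-I/D$ for $s\ne t$. The left side of (a) therefore equals

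$$\frac1{T-1}\Big(\sum_s\|c_s\|^2-\frac1T\Big\|\sum_sc_s\Big\|^2\Big).$$

For (b), fix $s\ne t$ and put $X=\eta_s^\top A\eta_t$. By (7),

$$\mathbb EX=-\frac{\operatorname{tr}A}D,\qquad\mathbb EX^2\le\frac{\|A\|_F^2}D,\qquad\mathbb E(\eta_s^\top A\eta_s)^2\le\mathbb E\|A\eta_s\|^2=\frac{\|A\|_F^2}T.$$

For a second matrix $A'$, put $b=\|A\|_F\|A'\|_F/D$. Then

$$|\mathbb E[X\,\eta_i^\top A'\eta_j]|\le b\qquad\text{for all }i,j\in\{s,t\}.\tag{9}$$

For $i\ne j$ this is Cauchy–Schwarz. For $i=j=s$, first use $\mathbb E[\eta_t\mid\eta_s]=-\eta_s/(T-1)$ and then Cauchy–Schwarz. The case $i=j=t$ is symmetric.

Now let $X'=\eta_{s'}^\top A'\eta_{t'}$ with $s'\ne t'$. There are three cases.

- Two ordered pairs $(s',t')$ share both indices with $(s,t)$. For these, $|\mathbb EXX'|\le b$.
- There are $4(T-2)$ pairs sharing one index. Given $\eta_s,\eta_t$, the unshared vector has mean $-(\eta_s+\eta_t)/(T-2)$. By (9), $|\mathbb EXX'|\le2b/(T-2)$.
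- There are $(T-2)(T-3)$ pairs sharing no index. Replace $\eta_{t'}$ by its conditional mean $-(\eta_s+\eta_t+\eta_{s'})/(T-3)$. Two of the resulting terms fall under the previous case. For the third, use
$$\mathbb E[\eta_{s'}^\top A'\eta_{s'}\mid\eta_s,\eta_t]=\frac{\operatorname{tr}A'-\eta_s^\top A'\eta_s-\eta_t^\top A'\eta_t}{T-2}$$
and (9). This gives
$$|\mathbb EXX'|\le\frac{6b+|\operatorname{tr}A\,\operatorname{tr}A'|/D}{(T-2)(T-3)}.$$

Sum over all pairs and use $2xy\le x^2+y^2$. The coefficient of $\|A_{st}\|_F^2/D$ is $2+8+6=16$, which proves (b).

For (c), whiten each block separately. The orderings of different blocks are independent. By (a), the cross-product matrix of any two whitened blocks has mean squared Frobenius norm at most $r^2/(T-1)$. Their joint Gram matrix has identity diagonal blocks, so it is at least $I/2$ with probability tending to one. ∎

### A.2 Filtered noise

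We identify a sequence $(f_k)_{k\ge0}$ with the power series $f(\zeta)=\sum_kf_k\zeta^k$. For sequences, norms and inner products without a subscript are those of $\ell^2$. The symbol $\int$ denotes the average over $|\zeta|=1$.

Let $g=(f,h)$ be an absolutely summable sequence with $f_k\in\mathbb R$ and $h_k\in\mathbb R^{r'}$. Define

$$w^g_t=f_t+\sum_{s\le t}h_{t-s}^\top\eta_s.$$

**Lemma 3.** *For deterministic $g$ and $g'$,*

$$\mathbb E\big(\langle w^g,w^{g'}\rangle-\langle g,g'\rangle\big)^2\le\frac{21}T\int\|g(\zeta)\|^2\|g'(\zeta)\|^2.$$

*Proof.* Let $A_k=\sum_lh_l(h'_{l+k})^\top$, with coefficients of negative index equal to zero. The part of $\langle w^g,w^{g'}\rangle$ that is quadratic in $\eta$ is $\sum_{s,t}\eta_s^\top A_{s-t}\eta_t$. By (7), its diagonal equals $\operatorname{tr}A_0=\langle h,h'\rangle$ exactly.

The Fourier transform of $(A_k)$ is the rank-one matrix $\overline{h(\zeta)}h'(\zeta)^\top$. Hence both $\sum_k\|A_k\|_F^2$ and $\sum_k(\operatorname{tr}A_k)^2$ are at most $I_1=\int\|h(\zeta)\|^2\|h'(\zeta)\|^2$. Each nonzero lag occurs at most $T-1$ times. By Lemma 2(b), the off-diagonal part has second moment at most $17I_1/T$.

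By Lemma 2(a) and Parseval's identity, the two parts linear in $\eta$ have second moments at most $2I_2/T$ and $2I_3/T$, where $I_2=\int|f(\zeta)|^2\|h'(\zeta)\|^2$ and $I_3=\int|f'(\zeta)|^2\|h(\zeta)\|^2$. The constant part is $\langle f,f'\rangle$. The claim follows from Minkowski's inequality and

$$\big(\sqrt{17I_1}+\sqrt{2I_2}+\sqrt{2I_3}\big)^2\le21(I_1+I_2+I_3).\qquad∎$$

### A.3 A contractive filter

Let $N=n+1$, and add the root $\lambda_N=1$ to account for constants. Put $\lambda_i^\flat=\lambda_i$ if $|\lambda_i|\le1$ and $\lambda_i^\flat=1/\bar\lambda_i$ otherwise. With $\gamma=1-\theta/N$ and $a_i=\gamma\lambda_i^\flat$, define

$$\chi(\zeta)=\prod_{i=1}^N(1-\lambda_i\zeta),\qquad Q(\zeta)=\prod_{i=1}^N(1-a_i\zeta),\qquad\phi=\phi_0\frac\chi Q,\qquad\phi_0=\frac1{\mathcal M}\Big(\frac{1+\gamma}2\Big)^N.$$

These series have real coefficients, and $Q$ has no zero in the closed unit disc.

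The map $x\mapsto(1-x)/(1-\gamma x)$ sends the closed unit disc onto the disc with diameter $[0,2/(1+\gamma)]$. On the unit circle, $|1-\lambda_i\zeta|=\max(1,|\lambda_i|)\,|1-\lambda_i^\flat\zeta|$. These two facts and Bernoulli's inequality give

$$\max_{|\zeta|=1}|\phi(\zeta)|\le1,\qquad\phi_0^2\ge(1-\theta)\mathcal M^{-2}.\tag{10}$$

The first $T$ coefficients of a product $\phi x$ depend only on the first $T$ coefficients of $x$. Thus, for every sequence $x$,

$$\|\phi x\|_T\le\|x\|_T.\tag{11}$$

Let $\mathcal K$ be the space of functions $p/Q$, where $p$ is a real polynomial of degree at most $N$.

**Lemma 4.** *(a) Every orthonormal family $(g_j)$ in $\mathcal K^{1+r'}$ satisfies $\sum_j\|g_j(\zeta)\|^2\le(1+r')L$ on the unit circle.*

*(b) Every $f\in\mathcal K$ satisfies $\sum_kkf_k^2\le L\|f\|^2$ and $f_T^2\le N^2\|f\|^2/T$.*

*Proof.* On the unit circle, let

$$P(\zeta)=\sum_{i=1}^N\frac{1-|a_i|^2}{|1-a_i\zeta|^2},\qquad\text{so that}\qquad1+P\le1+\frac{2N^2}\theta\le L.$$

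Set $a_{N+1}=0$. The Takenaka–Malmquist functions

$$\frac{\sqrt{1-|a_j|^2}}{1-a_j\zeta}\prod_{i<j}\frac{\zeta-\bar a_i}{1-a_i\zeta},\qquad j=1,\dots,N+1,$$

form an orthonormal basis of the complexification of $\mathcal K$. Their squared moduli sum to $1+P$. This sum is the squared norm of evaluation at $\zeta$, so it does not depend on the basis. Completing $(g_j)$ to a basis proves (a). The same argument gives $\max_{|\zeta|=1}|f|^2\le L\|f\|^2$.

For (b), let $b=\prod_{i\le N}(\zeta-\bar a_i)/(1-a_i\zeta)$, and let $\mathsf D=-\mathrm i\,d/d\omega$ with $\zeta=e^{\mathrm i\omega}$. Then $|b|=1$ and $\mathsf Db=Pb$. For $f=p/Q$, the function $b\bar f=\zeta^N\bar p/Q$ has no negative Fourier coefficients. Therefore

$$0\le\int\mathsf D(b\bar f)\,\overline{b\bar f}=\int P|f|^2-\sum_kkf_k^2,$$

which is the first bound.

Spijker's lemma states that a rational function $f$ of degree at most $N$ with no pole on the unit circle satisfies $\int|df/d\zeta|\le N\max_{|\zeta|=1}|f|$. Hence $T|f_T|\le N\sqrt L\,\|f\|$. The second bound follows because $L\le T$. ∎

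### A.4 Final bound

By (8), as formal power series,

$$z(\zeta)=(I-\zeta\Theta)^{-1}\Big(z_0+\frac{\zeta\mu}{1-\zeta}+\zeta B\eta(\zeta)\Big).$$

The minimal polynomial annihilates $\Theta$. Thus $R(\zeta)=\prod_{i\le n}(1-\lambda_i\zeta)\,(I-\zeta\Theta)^{-1}$ is a polynomial of degree at most $n-1$, with $R(0)=I$. For $x_t=v^\top z_t+c$, it follows that

$$\chi x=v^\top R\,\big((1-\zeta)z_0+\zeta\mu\big)+c\prod_{i\le n}(1-\lambda_i\zeta)+\zeta(1-\zeta)\,v^\top RB\,\eta.$$

Also, $\phi-\phi_0$ belongs to $\mathcal K$ and vanishes at zero. Hence, for $e=a^\top\eta$,

$$\phi\,(e+x)=\phi_0e+w^g,\qquad g=(f,h)\in\mathcal K^{1+r'},\qquad h_0=0.\tag{12}$$

When $a=0$, we have $h_1=\phi_0B^\top v$.

The map $(a,v,c)\mapsto g$ is linear and does not depend on the ordering of the noise. Its range $\mathcal G$ has dimension at most $r+d+1\le3d$. Fix an orthonormal basis $(g_j)$ of $\mathcal G$, and write $w^j=w^{g_j}$. We have four estimates:

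$$\mathbb E\sum_{i,j}\big(\langle w^i,w^j\rangle-\mathbf 1\{i=j\}\big)^2\le\frac{126\,drL}T,\qquad\mathbb E\sum_j\sum_{t\ge T}(w^j_t)^2\le\frac{6dL}T,$$

$$\mathbb E\sum_j\Big\|\sum_tw_t^j\eta_t\Big\|^2\le\frac{63\,dr}T,\qquad\mathbb E\sum_j(w_T^j)^2\le\frac{12\,dn^2}T.$$

The first follows from Lemmas 3 and 4(a), since $\int\sum_j\|g_j(\zeta)\|^2\le3d$ and $1+r'\le2r$. For the second, Lemma 2(a) gives $\mathbb E\sum_{t\ge T}(w^g_t)^2\le(2/T)\sum_kk\|g_k\|^2$, and Lemma 4(b) applies. For the third, apply Lemma 3 with $g'$ a constant filter selecting one coordinate of $\eta$; here $\langle g,g'\rangle=0$ because $h_0=0$. The fourth follows from Lemmas 2(a) and 4(b), with $N\le2n$.

Apply Markov's inequality with the thresholds $1/16$, $1/4$, $\theta$ and $\theta$, respectively. The total failure probability is at most

$$(24192+288+63+12)\frac{drn^2}{T\theta}\le25000\,\frac{drn^2}{T\theta}.$$

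On the remaining event, every $g\in\mathcal G$ and $e\in\mathcal E$ satisfy

$$\|w^g\|_T^2\ge\tfrac12\|g\|^2,\qquad|\langle e,w^g\rangle_T|\le\sqrt\theta\,\|e\|_T\|g\|,\qquad|w_T^g|\le\sqrt\theta\,\|g\|.$$

By (11) and (12),

$$\|e+x\|_T^2\ge\phi_0^2\|e\|_T^2-2\phi_0\sqrt\theta\,\|e\|_T\|g\|+\tfrac12\|g\|^2\ge(1-2\theta)\phi_0^2\|e\|_T^2.$$

Together with (10), this proves (3a).

Now take $a=0$. Then

$$\phi_0^2\,v^\top Sv=\|h_1\|^2\le\|g\|^2\le2\|x\|_T^2.$$

Choosing $c=-v^\top\bar z$ proves (3c). Finally, $w_T^g=\phi_0x_T+\sum_{k=1}^T\phi_kx_{T-k}$, and $\sum_{k\ge1}\phi_k^2\le1-\phi_0^2$ by (10). Hence

$$|x_T|\le\frac{\sqrt{2\theta}+\sqrt{1-\phi_0^2}}{\phi_0}\,\|x\|_T\le\Big(\sqrt{\mathcal M^2-1}+(1+\sqrt2)\,\mathcal M\sqrt{\tfrac\theta{1-\theta}}\Big)\|x\|_T.$$

Since $\theta\le1/8$, this proves (3b). The failure probability does not depend on the conditioning, so the proof is complete. ∎

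## B Proof of Theorem 1

### B.1 A deterministic reduction

Suppose that, for some $\ell$ and all $x\in\mathcal X$ and $e\in\mathcal E$,

$$|\langle e,x\rangle_T|\le\epsilon\|e\|_T\|x\|_T,\qquad|x_T|\le\ell\|x\|_T.\tag{13}$$

These inequalities extend to the complex spans with the same constants.

By the normal equations, $(v^\top(\widehat\Theta-\Theta)(z_t-\bar z))_{t<T}$ is the orthogonal projection of $(v^\top\Psi(\xi_{t+1}-\bar\xi))_{t<T}$ onto $\mathcal X$ restricted to $t<T$. The first inequality in (13) therefore gives (4a).

Let $\Gamma_+$ be the centered Gram matrix of $z_1,\dots,z_T$. The second inequality gives

$$\Gamma_+\preceq\Gamma+(z_T-\bar z)(z_T-\bar z)^\top\preceq(1+\ell^2)\Gamma.\tag{14}$$

The centered version of $(v^\top z_{t+1})_{t<T}$ is $x+e$, where $x_t=v^\top\Theta(z_t-\bar z)$ and $e_t=v^\top\Psi(\xi_{t+1}-\bar\xi)$. Thus

$$v^\top\Gamma_+v\ge\|x\|_T^2-2\epsilon\|x\|_T\|e\|_T+\|e\|_T^2\ge(1-\epsilon)\,v^\top(\Theta\Gamma\Theta^\top+S)v.\tag{15}$$

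This proves (4b) with $\kappa=(1+\ell^2)/(1-\epsilon)$. The bounds (5) follow from (4a) and (4b) by multiplying on both sides by $\Gamma^{-1/2}$.

### B.2 Non-explosive systems

Apply Lemma 1 with $\mathcal M=1$ and $\theta=\epsilon^2/9$. Minimizing (3a) over $x$ shows that the projection of $e$ onto $\mathcal X$ has squared norm at most $3\theta\|e\|_T^2$. With (3b), this gives (13) for $\ell=\epsilon$. Since $(1+\epsilon^2)/(1-\epsilon)\le1+3\epsilon$ for $\epsilon\le1/2$, part (a) follows.

### B.3 An explosive mode escapes

We work under the conditioning of Section A.1.

**Lemma 5.** *Let $|\lambda|>1$, let $b$ be a complex unit vector, and put $e_t=b^\top\eta_t$. Let $x_0$ be deterministic and $x_{t+1}=\lambda x_t+e_t$. For $H\ge1$,*

$$\mathbb P(|x_T|\le H)\le C\log(2H)/T,$$

*where $C$ depends only on $\lambda$.*

*Proof.* We show that a bounded trajectory would have to be correlated with its own future noise. Put $A=1/(|\lambda|-1)$ and $j=\lceil\log(4H)/\log|\lambda|\rceil$. We may assume $T>j+4$. Set $\tau=T-j$.

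We have $\|e\|_T=1$ and $\mathbb E\sum_{t\ge\tau}|e_t|^2=j/T$. Outside an event of probability $Cj/T$,

$$\Big(\sum_{t\ge\tau}|e_t|^2\Big)^{1/2}\le\min\Big(\frac12,\frac1{4A}\Big).$$

Suppose that this holds and $|x_T|\le H$. Solving the recursion backwards gives

$$x_t=\lambda^{t-T}x_T-\sum_{s=t}^{T-1}\lambda^{t-1-s}e_s,\tag{16}$$

so $|x_\tau|\le1/2$. Solving backwards from $\tau$ and using Young's inequality gives $\|x\|_\tau\le2A$. Next, sum

$$|x_{t+1}|^2\ge|x_t|^2+2\operatorname{Re}(\bar\lambda\bar x_te_t)+|e_t|^2$$

over $t<\tau$. Since $\|e\|_\tau^2\ge3/4$, we obtain

$$\Big|\sum_{t<\tau}\bar x'_te_t\Big|\ge\frac1{4|\lambda|},\qquad\text{where }x'_t=x_t\mathbf 1\{\|x\|_{t+1}\le2A\}.\tag{17}$$

It remains to show that (17) has probability at most $C/T$. The variable $x'_t$ depends only on the ordering before time $t$, and $\sum_t|x'_t|^2\le4A^2$ always. Given that ordering, $e_t$ has mean $m_t=(T-t)^{-1}\sum_{s\ge t}e_s$ and has the same law as $e_{T-1}$. Hence

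$$\mathbb E\Big|\sum_{t<\tau}\bar x'_t(e_t-m_t)\Big|^2\le\sum_{t<\tau}\mathbb E|x'_t|^2|e_{T-1}|^2\le\frac{4A^2}T.$$

The remaining term satisfies $|\sum_{t<\tau}\bar x'_tm_t|^2\le4A^2W$, where

$$W=\sum_{t<T}|m_t|^2=\sum_{s,t}\alpha_{st}\operatorname{Re}(\bar e_se_t),\qquad0\le\alpha_{st}\le\frac2{T-\min(s,t)}.$$

By Cauchy–Schwarz, the square of the diagonal part of $W$ is at most $\sum_s\alpha_{ss}^2|e_s|^2$. Its mean is at most $C/T$. For the off-diagonal part, apply Lemma 2(b) with $A_{st}=\alpha_{st}\operatorname{Re}(\bar bb^\top)$. Since $\sum_{s\ne t}\alpha_{st}^2\le8T$, its second moment is also at most $C/T$. Thus $\mathbb EW^2\le C/T$, and Markov's inequality applied to the two terms finishes the proof. ∎

### B.4 Systems with simple explosive eigenvalues

In this subsection, $\lambda_1,\dots,\lambda_k$ denote the eigenvalues of modulus greater than one. Choose nonzero $v_i$ with $v_i^\top\Theta=\lambda_iv_i^\top$, and put $\varrho=\min_i|\lambda_i|$. Constants depend only on $d$ and these eigenvalues.

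It suffices to prove (13) with $C\epsilon$ in place of $\epsilon$, with $\ell=C$, and with failure probability $C/(T\epsilon^2)$, for small $\epsilon$ and large $T$. Rescaling $\epsilon$ and enlarging $K$ then gives the theorem.

Let $\Pi$ be the spectral projector for the other eigenvalues. The process $\Pi z_t$ has the form (1), with the non-explosive matrix $\Pi\Theta$. Let $\mathcal X_0$ be the complex span of its regressor space. The complex span of $\mathcal X$ is generated by $\mathcal X_0$ and the sequences

$$x^{(i)}_t=v_i^\top z_t-\frac{v_i^\top\mu}{1-\lambda_i}.$$

They satisfy $x^{(i)}_{t+1}=\lambda_ix_t^{(i)}+e_t^{(i)}$, where $e_t^{(i)}=v_i^\top B\eta_t$. Put $f_t^{(i)}=\lambda_i^{t-T}$, and let $J$ be a constant integer chosen below. With probability at least $1-C/(T\epsilon^2)$, three statements hold.

1. For $y\in\mathcal X_0$ and $e\in\mathcal E$, we have $|\langle e,y\rangle_T|\le\epsilon\|e\|_T\|y\|_T$ and $|y_{T-j}|\le\epsilon\|y\|_T$ for $0\le j\le J$. This is Section B.2 applied with the horizons $T-J,\dots,T$.
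2. For each $i$, $\|e^{(i)}\|_T\le\epsilon|x_T^{(i)}|$. This follows from Lemma 5 after normalization, and is trivial if $e^{(i)}=0$.
3. For each $i$, $\|\sum_{t<T}f^{(i)}_t\eta_t\|\le\epsilon$. This follows from Lemma 2(a).

Let $x=\sum_i\alpha_ix^{(i)}$. Put $c_i=\alpha_ix_T^{(i)}$ and $f=\sum_ic_if^{(i)}$. The $\lambda_i$ are distinct, so the Vandermonde matrix $(\lambda_i^{-j})_{1\le i,j\le k}$ is invertible. Therefore $\sum_i|c_i|\le C\|f\|_T$. By (16) and statement 2,

$$\|x-f\|_T\le C\epsilon\|f\|_T,\qquad x_T=f_T,\qquad|f_t|\le C\varrho^{t-T}\|f\|_T\quad(t\le T).$$

For small $\epsilon$, the norms of $x$ and $f$ are comparable. Statements 1 and 3 then give, for $y\in\mathcal X_0$ and $e\in\mathcal E$,

$$|x_T|\le C\|x\|_T,\qquad|\langle e,x\rangle_T|\le C\epsilon\|e\|_T\|x\|_T,\qquad|\langle x,y\rangle_T|\le C(\epsilon+\varrho^{-J})\|x\|_T\|y\|_T.$$

The constants in this display do not depend on $J$. Choose $J$ large and $\epsilon$ small enough that the last coefficient is at most $1/2$. Then $\|x\|_T+\|y\|_T\le2\|x+y\|_T$. Adding the bounds for $x$ and $y$ gives the required form of (13). ∎

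## C Proof of Theorem 2

### C.1 Upper bounds

Take $\epsilon=(K/(T\delta))^{1/2}$, which is small when $T\ge C/\delta$. Put $A=\Gamma^{-1/2}\Theta\Gamma^{1/2}$ and $\widehat A=\Gamma^{-1/2}\widehat\Theta\Gamma^{1/2}$. By (5), both matrices have norm at most $C$, and they differ by at most $C\epsilon$. The coefficients of their characteristic polynomials therefore differ by at most $C\epsilon$.

By continuity of roots, for small $\epsilon$ the eigenvalues can be paired so that each $\widehat\lambda$ is close to its partner $\lambda$ and bounded away from every other distinct eigenvalue of $\Theta$. Let $m$ be the minimal polynomial of $\Theta$. Since $m(A)=0$,

$$c\,|\widehat\lambda-\lambda|^{k_\lambda}\le|m(\widehat\lambda)|\le\|m(\widehat A)-m(A)\|\le C\epsilon.$$

This is the first bound.

Now let $\rho(\Theta)\le1$, and let $v^*\Theta=\lambda v^*$ with $v\ne0$ and $|\lambda|=1$. Put $\alpha^2=v^*\Gamma v$ and $s^2=v^*Sv$. By (14) and (15) with $\ell=\epsilon$,

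$$\alpha^2-2\epsilon\alpha s+s^2\le(1+\epsilon^2)\alpha^2,$$

so $s\le3\epsilon\alpha$. The vector $w=\Gamma^{1/2}v$ has norm $\alpha$. By (4a),

$$\|w^*(\widehat A-\lambda I)\|=\|v^*(\widehat\Theta-\Theta)\Gamma^{1/2}\|\le\epsilon s\le3\epsilon^2\|w\|.$$

Hence $|\det(\widehat A-\lambda I)|\le C\epsilon^2$. If $\lambda$ is simple, all but one of the eigenvalues of $\widehat A$ are bounded away from it. Thus $|\widehat\lambda-\lambda|\le C\epsilon^2$.

### C.2 Repeated explosive eigenvalues

Let $\lambda$ be a repeated eigenvalue with $|\lambda|>1$. The real and imaginary parts of one eigenvector span an invariant subspace of dimension $d_1\in\{1,2\}$. A real change of basis conjugates $\widehat\Theta$, so we may assume that $\Theta$ has the following form, and define $\Theta'$ from it:

$$\Theta=\begin{pmatrix}\Theta_{11}&\Theta_{12}\\0&\Theta_{22}\end{pmatrix},\qquad\Theta'=\begin{pmatrix}\Theta_{11}&0\\0&\Theta_{22}\end{pmatrix}.$$

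Here $\Theta_{11}$ has size $d_1$, and its characteristic polynomial divides the minimal polynomial of $\Theta_{22}$. Let $\mathcal M_*$ be the product of $\max(1,|\nu|)$ over all eigenvalues $\nu$ of $\Theta$, with multiplicity. The minimal polynomial of $\Theta'$ has Mahler measure $\mathcal M'\le\mathcal M_*/|\lambda|$.

Let the noise have independent coordinates. The first $d_1$ are distributed as $\exp(U^{-2})$ with $U$ uniform on $(0,1)$, and the others are standard Gaussian. All statements below hold with probability tending to one.

Each of the first $d_1$ coordinates has a sample above $\exp(T^{3/2})$ and a sample below $e^4$. By Lemma 2(c), $S\succ0$ and

$$v^\top Sv\ge\tfrac12\exp(T^{3/2})\|v^{(1)}\|^2,$$

where $v^{(1)}$ consists of the first $d_1$ coordinates of $v$.

Let $z'$ be the trajectory of $\Theta'$ under the same noise. The difference $z_t-z'_t$ is supported on the first $d_1$ coordinates and depends only on the Gaussian noise. Hence $\sum_{t\le T}\|z_t-z'_t\|^2\le e^{CT}$.

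Apply Lemma 1 to $\Theta'$ with $\theta=T^{-1/2}$. For $x_t=v^\top z_t+c$ and $x'_t=v^\top z'_t+c$, inequality (3c) gives, uniformly in $v$ and $c$,

$$\sum_{t\le T}|x_t-x'_t|^2\le e^{CT}\|v^{(1)}\|^2\le o(1)\,v^\top Sv\le o(1)\,\|x'\|_T^2.$$

Thus $\Gamma\succ0$, and (3b) yields $|x_T|^2\le(\mathcal M'^2-1+o(1))\|x\|_T^2$. In particular, $w=\Gamma^{-1/2}(z_T-\bar z)$ satisfies $1+\|w\|^2\le\mathcal M'^2+o(1)$.

The centered fitted values are a projection of the centered responses, so $\widehat\Theta\Gamma\widehat\Theta^\top\preceq\Gamma_+$. By the first inequality in (14), $\widehat A\widehat A^\top\preceq I+ww^\top$. The largest singular value of $\widehat A$ is therefore at most $\mathcal M'+o(1)$, and all the others are at most one.

By Weyl's inequality, the product of the $j$ largest eigenvalue moduli is at most the product of the $j$ largest singular values. Hence

$$\prod_{\widehat\lambda}\max(1,|\widehat\lambda|)\le\mathcal M_*/|\lambda|+o(1).$$

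The left side is continuous in the eigenvalues and equals $\mathcal M_*$ at those of $\Theta$. This proves (b). ∎

## D Proofs of Theorems 3 and 4

Iterating (4b) gives, for every $k\ge1$,

$$\Gamma\succeq\kappa^{-k}\sum_{j<k}\Theta^jS(\Theta^j)^\top.\tag{18}$$

When $\Gamma\succ0$, inequality (4a) gives

$$\|\widehat\Theta-\Theta\|^2\le\epsilon^2\|S\|/\lambda_{\min}(\Gamma).\tag{19}$$

**Proof of Theorem 3.** By (18) and Assumption 3,

$$\lambda_{\min}(\Gamma)\ge\kappa^{-t_c}\beta^2T\lambda_{\min}(\widehat\Sigma),\qquad\|S\|\le\sigma^2T\|\widehat\Sigma\|.$$

In (a), take $\epsilon=(K/(T\delta))^{1/2}\le1/(3t_c)$. Then $\kappa^{t_c/2}\le e^{1/2}<2$, and (19) gives the claim.

Let $\widetilde\Theta$ be the estimator without an intercept, and let $v$ be a unit vector. The sequence $(v^\top(\widetilde\Theta-\Theta)z_t)_{t<T}$ is the projection of $(v^\top\Psi\xi_{t+1})_{t<T}$ onto a subspace of $\mathcal X$. By (13), its norm is at most $\epsilon\|S\|^{1/2}+\sigma\sqrt T\|\bar\xi\|$. Since $\sum_{t<T}z_tz_t^\top\succeq\Gamma$, the second claim follows.

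For (b), choose $R$ so that the law of $\xi_1$ conditioned on $\|\xi_1\|\le R$ has nonsingular covariance. A centered Gram matrix dominates the centered Gram matrix of any subsample. The law of large numbers therefore gives $\liminf\lambda_{\min}(\widehat\Sigma)>0$ almost surely. By (19),

$$\|\widehat\Theta-\Theta\|=O_P\Big(T^{-1}\big(\textstyle\sum_t\|\xi_t\|^2\big)^{1/2}\Big).$$

This proves the first case. In the second case, truncate at $aT^{1/p}$. Some sample exceeds this level with probability at most $Ca^{-p}$, and the truncated sum of squares has mean at most $Ca^{2-p}T^{2/p}$. Thus $\sum_t\|\xi_t\|^2=O_P(T^{2/p})$.

In the third case, truncate at $T$. Some sample exceeds this level with probability $o(1)$. The truncated sum of squares has mean at most $T\int_0^T2s\,\mathbb P(\|\xi_1\|>s)\,ds=o(T^2)$. ∎

**Proof of Theorem 4.** For a unit vector $b$, let

$$F(\Theta,b)=|\det[b,\Theta b,\dots,\Theta^{d-1}b]|.$$

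First let $\Theta$ have i.i.d. standard Gaussian entries. Put $q_1=b$. Let $h_i$ be the distance from $\Theta q_i$ to the span of $q_1,\dots,q_i$, and let $q_{i+1}$ be the corresponding unit normal vector. Given the earlier steps, $\Theta q_i$ is standard Gaussian. Hence the $h_i$ are independent chi variables with $d-i$ degrees of freedom.

In the basis $(q_i)$ the matrix above is triangular, and $F=\prod_{i<d}h_i^{d-i}$. It follows that $\mathbb EF^{-3/4}$ is finite and does not depend on $b$.

Write $S_m$ for the matrix $S$ computed from the first $m$ noise vectors. Let $m_j=\lfloor e^{\sqrt j}\rfloor$, and let $b_j$ be a measurably chosen top unit eigenvector of $S_{m_j}$. Its law does not involve $\Theta$. Taking the Gaussian matrix independent of the noise,

$$\sum_j\mathbb P\big(F(\Theta,b_j)<j^{-3/2}\big)\le C\sum_jj^{-9/8}<\infty.$$

By Fubini's theorem, for Lebesgue-almost every fixed $\Theta$, we have $F(\Theta,b_j)\ge j^{-3/2}$ with probability tending to one. Fix such a matrix with distinct eigenvalues, so that Assumption 2 holds.

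Given $T$, let $j$ be the largest index with $m_j\le T$, and put $m=m_j$. Then $m/T\to1$ and $j\le\log^2(T+1)$. Define

$$Q_m=\sum_{s<t\le m}\|\Psi\xi_s-\Psi\xi_t\|^2=m\operatorname{tr}S_m.$$

Since $\Psi\xi_1$ is not constant, $\mathbb P(Q_T>0)\to1$. By exchangeability,

$$\mathbb E[Q_m/Q_T\mid Q_T>0]=\binom m2\Big/\binom T2\to1.$$

As $Q_m\le Q_T$, this gives $\operatorname{tr}S_m\ge\frac12\operatorname{tr}S_T>0$ with probability tending to one. On that event,

$$S_T\succeq S_m\succeq\frac{\operatorname{tr}S_T}{2d}\,b_jb_j^\top.$$

The smallest singular value of $[b_j,\dots,\Theta^{d-1}b_j]$ is at least $c(\Theta)F(\Theta,b_j)$. By (18) with $k=d$,

$$\lambda_{\min}(\Gamma)\ge c\,\operatorname{tr}S_T\,\log^{-6}(T+1).$$

Now (19) and Theorem 1 give the result. ∎

## E Proof of Proposition 1

Put $k=1/(20\epsilon)\ge2$ and $p=k/T$, so that $dp\le1$. Let $\xi_t$ equal each coordinate vector $\mathbf e_a$ with probability $p$, and equal zero otherwise.

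For $1\le t<T$, let $E_{t,a,b}$ be the event that $\xi_t=\mathbf e_a$, that $\xi_{t+1}=\mathbf e_b$, and that each of these two values occurs at most $4k$ times among the other samples. By Markov's inequality, $\mathbb P(E_{t,a,b})\ge p^2/2$.

On this event, let $x$ be coordinate $a$ of the state and $e$ be coordinate $b$ of the centered noise. Then

$$\|x\|_T^2\le5k,\qquad\|e\|_T^2\le5k,\qquad\langle x,e\rangle_T\ge1-25k^2/T>\tfrac12.$$

The projection of $e$ onto $\mathcal X$ therefore has norm greater than $\|e\|_T/(10k)=2\epsilon\|e\|_T$, so (4a) fails. If $d=1$, then also $\widehat\Theta=\langle x,e\rangle_T/\Gamma>2\epsilon$.

Let $X$ count the events $E_{t,a,b}$ that occur, and put $\nu=(T-1)(dp)^2\le1$. Then $\mathbb EX\ge\nu/2$. Also, $X$ is at most the number of adjacent pairs of nonzero samples, so $\mathbb EX^2\le\nu+2\nu dp+\nu^2\le4\nu$. Therefore

$$\mathbb P(X>0)\ge\frac{(\mathbb EX)^2}{\mathbb EX^2}\ge\frac\nu{16}\ge\frac{d^2}{12800\,T\epsilon^2}.\qquad∎$$

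## F Proof of Theorem 5

Stack $z_t=(y_t,\dots,y_{t-q+1},u_t,\dots,u_{t-q+1})$ and $\xi_t=(w_t,u_t)$. Then (6) has the form (1). The matrix $\Theta$ is block upper triangular, with diagonal blocks $\boldsymbol A$ and a nilpotent shift, so $\rho(\Theta)\le1$. The ARX estimates form the first block row of $\widehat\Theta$.

Any values of $q$ consecutive outputs and inputs can be produced by a suitable choice of $q$ noise vectors. Thus Assumption 3 holds with $t_c=q$. The proof of Theorem 3 gives uniqueness and $1/\lambda_{\min}(\Gamma)=O_P(1/T)$.

**Parts (a) and (b).** Let $\Theta'$ be $\Theta$ with its first block row replaced by the estimates. Let $S'=\operatorname{diag}(S_w,0)$ have the same size as $S$. Restricting (4a) to the first block and applying Lemma 2(c) gives

$$(\Theta'-\Theta)\Gamma(\Theta'-\Theta)^\top\preceq\epsilon^2S',\qquad S'\preceq2S,\tag{20}$$

with probability at least $1-K/(T\epsilon^2)-o(1)$.

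Hence (5) holds for $\Theta'$ with an additional factor $\sqrt2$. As in Section C.1, the characteristic polynomials of $\Theta'$ and $\Theta$ differ by $O(\epsilon)$. Both matrices are block triangular with the same nilpotent block, which proves (a).

The output coordinates form an invariant subspace that the disturbances reach in $q$ steps. By (18) and (20),

$$\Gamma\succeq c\,\lambda_{\min}(S_w)\operatorname{diag}(I_{qd_y},0).$$

Substituting this into (20) proves (b).

**Part (c).** The upper bound follows from (20) and $1/\lambda_{\min}(\Gamma)=O_P(1/T)$.

For the lower bound, assume $\rho(\boldsymbol A)<1$, and let $g_t$ be the first coordinate of $u_{t-1}$. A superscript $\circ$ denotes centering over $t=1,\dots,T$. The normal equations give

$$\sum_tg_tw_t^\circ=\sum_i(\widehat A_i-A_i)\sum_tg_ty_{t-i}^\circ+\sum_i(\widehat B_i-B_i)\sum_tg_tu_{t-i}^\circ.\tag{21}$$

Write $y=y^w+y^u$ for the responses to the disturbances and to the inputs. By stability and Cauchy–Schwarz, the inner sums involving $u$ and $y^u$ are $O_P(T)$.

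The response to the constant $\bar w$ is a constant plus a transient of $\ell^2$ norm at most $C\|\bar w\|\le C(\|w_1\|+V)$. The response to $w-\bar w$ has $\ell^2$ norm at most $CV$. Thus each centered lag of $y^w$ has norm at most $C(\|w_1\|+V)$. Since $g$ is Gaussian and independent of $w$, the inner sums involving $y^w$ are $O_P(V+1)$. The right side of (21) is therefore $\Delta\cdot O_P(V+T)$.

Given $w$, the left side of (21) is Gaussian with covariance $S_w$. Its norm is at least $|Z|V/\sqrt{d_y}$, where $Z$ is standard Gaussian. Hence $V/(V+T)=O_P(\Delta)$, which is the lower bound.

Consequently, $\Delta\to0$ in probability if and only if $V=o_P(T)$. The tail condition implies $V=o_P(T)$ by the truncation argument in Appendix D. Convers
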